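# On Rock-Paper-Scissors Representation for Replicator Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every polynomial replicator dynamics is known to be induced by a skew-symmetric payoff matrix that depends on the state. We ask which dynamics arise from a *constant* zero-sum game when only the total frequencies of $n$ groups of strategies are observed, and the initial composition of each group is uniformly random. We answer this for zero-sum games with zero row sums, in the limit of many strategies and unrestricted stakes, on finite horizons and from interior states. A Lipschitz population game arises in this way if and only if it has a globally neutrally stable state, and generalized Rock-Paper-Scissors games then suffice. The representation also reproduces the response to all bounded payoff inputs. It extends to bounded Lipschitz payoffs with finite-dimensional memory, for which the criterion is passivity. Non-passive payoffs of this kind can be approximated if the hidden composition is prepared away from equilibrium, and we determine the least relative entropy that this requires.

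**Keywords:** Replicator Dynamics; Zero-sum Games; Evolutionary Stability; Passivity

## 1 Introduction

Replicator dynamics describe a population in which each strategy spreads in proportion to its payoff advantage. With $n\ge2$ strategies, frequencies $x(t)\in\Delta^{n-1}$ and payoff function $p$, they read
$$\dot x=\mathcal R(x,p(x)),\qquad \mathcal R(x,v):=\operatorname{diag}(x)\big(v-(x^\top v)\mathbf 1\big).\tag{1}$$
The game is zero-sum if $p(x)=Ax$ with $A=-A^\top$. For constant $A$ with an interior equilibrium, the dynamics conserve a relative entropy and a volume [2]. The standard examples are Rock-Paper-Scissors (RPS) games, in which each strategy beats half of the others and loses to the rest.

Yin, Chen and Sinopoli [1] asked what a monitor who records the frequencies can learn about the competition behind them. They proved that every polynomial replicator dynamics is induced by a skew-symmetric polynomial matrix $A(x)$. So once payoffs may depend on the state, the zero-sum hypothesis excludes nothing.

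A natural source of apparent state dependence is limited resolution: what the monitor records as one strategy may be a group of many. This leads to a sharper question. *What can the monitor see if the underlying game is a constant zero-sum game, and the unobserved part of the initial state has not been tuned?*

We draw the unobserved part uniformly at random. We consider the zero-sum games for which the uniform distribution is stationary, namely those with $A\mathbf 1=0$. We show that, for Lipschitz $p$, the dynamics (1) are a finite-horizon limit of such games exactly when some $q\in\Delta^{n-1}$ satisfies
$$(q-x)^\top p(x)\ge0\quad\text{for all }x\in\Delta^{n-1}.$$
Such a $q$ is called *globally neutrally stable* [3]. This is the global, non-strict form of evolutionary stability. In the representation, $q$ lists the relative sizes of the groups, and the inequality says that Boltzmann entropy does not decrease. Thus neutral stability is the second law of thermodynamics for a hidden RPS game, and the hidden game imposes no other constraint.

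**Literature review.** Kerner [4] developed a statistical mechanics for antisymmetric Lotka–Volterra systems. It is classical that a macroscopic equation derived from a volume-preserving flow cannot decrease entropy [5, 6]. The necessity half of our theorem is that argument, adapted to the simplex and to inputs.

The new half is the converse. Its closest precedent is the theorem of Sandberg, Delvenne and Doyle [7] that a stable *linear* system is dissipative if and only if it is a limit of linear lossless systems, in the tradition of oscillator heat baths [8]. They also approximate nonlinear systems, using lossless systems that contain the given nonlinearity and a reservoir with large initial energy. We borrow the idea of a reservoir. Here, however, the only available nonlinearity is that of a matrix game, and the reservoir must start empty.

Andrade, Frongillo and Piliouras [9] approximate arbitrary smooth flows on the simplex by *general-sum* matrix games, using a special invariant submanifold and a nonlinear change of variables. Payoffs with memory are studied in [10], and the losslessness of replicator dynamics in [11]. We use passivity and available storage in the sense of Willems [12], which differs from the $\delta$-passivity of [10].

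Section 2 formulates the problem and states the results. Section 3 proves the main theorem, and Section 4 concludes. Two further results are proved in the appendices.

**Notation.** We write $\operatorname{int}\Delta^{n-1}$ for the set of positive probability vectors, $\|\cdot\|$ for the Euclidean norm, and $\chi(\cdot)$ for the indicator of a condition. The relative entropy is $D(q\|x):=\sum_iq_i\log(q_i/x_i)$. Logarithms of vectors are taken entrywise. For $T>0$, let $\mathcal U_T$ be the set of measurable maps $u:[0,T]\to[-T,T]^n$.

## 2 Motivating Example and Main Result

### 2.1 Motivating Example

We allow the payoff to have memory, and we allow the monitor to intervene by adding an input $u(t)$ to it. A *payoff model* is a pair of bounded Lipschitz maps $F:\mathbb R^r\times\Delta^{n-1}\to\mathbb R^r$ and $p:\mathbb R^r\times\Delta^{n-1}\to\mathbb R^n$. Population games are the case $r=0$. An *experiment* is a pair $(a,u)\in\operatorname{int}\Delta^{n-1}\times\mathcal U_T$. The *response* of the model is the curve $x$ determined by
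$$\dot x=\mathcal R\big(x,p(\zeta,x)+u\big),\quad \dot\zeta=F(\zeta,x),\quad x(0)=a,\quad\zeta(0)=0.\tag{2}$$
For $q\in\Delta^{n-1}$, define the *heat*
$$W_q(t):=\int_0^t(q-x)^\top p(\zeta,x)\,d\tau.\tag{3}$$
Differentiating $q^\top\log x$ gives
$$D(q\|a)-D(q\|x(t))=W_q(t)+\int_0^t(q-x)^\top u\,d\tau.\tag{4}$$
The model is *passive at $q$* if $W_q\ge0$ on $[0,T]$ for every $T$ and every experiment. For $r=0$ we have $\dot W_q(0)=(q-a)^\top p(a)$, so passivity at $q$ is the same as global neutral stability of $q$.

A *refinement* consists of a constant skew-symmetric matrix $A\in\mathbb R^{N\times N}$ and a surjective *type map* $\pi:\{1,\dots,N\}\to\{1,\dots,n\}$. Let $P$ be the aggregation matrix, $(Pz)_i=\sum_{\pi(\alpha)=i}z_\alpha$. A positive vector $\rho\in\mathbb R^N$, called a *profile*, specifies the composition of each type. The dynamics are
$$\dot z=\mathcal R(z,Az+P^\top u),\qquad z(0)=\rho[a],\qquad \rho[a]_\alpha:=\frac{a_{\pi(\alpha)}\,\rho_\alpha}{(P\rho)_{\pi(\alpha)}},\tag{5}$$
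and the response is $Pz$.

An *interior equilibrium* is a $w\in\operatorname{int}\Delta^{N-1}$ with $Aw=0$. We call $A$ *fair* if $A\mathbf 1=0$. A fair skew-symmetric matrix with all off-diagonal entries $\pm1$ is a *regular tournament*. These exist for every odd $N$. An *RPS game* is a regular tournament multiplied by a positive number, the *stake*.

Let $\rho$ be uniformly distributed on $\Delta^{N-1}$. Then $\rho[a]$ is uniformly distributed on the set of states with $Pz=a$. We say that a payoff model is the *macroscopic limit, with proportions $q$,* of a sequence of refinements if $N\to\infty$, $P\mathbf 1/N\to q$, and, for every $a\in\operatorname{int}\Delta^{n-1}$ and $T>0$,
$$\sup_{u\in\mathcal U_T}\ \sup_{t\le T}\|Pz(t)-x(t)\|\to0\quad\text{in probability}.\tag{6}$$
The entries of $A$ may grow along the sequence.

**Example 1.** Let $H=\mathbf 1\mathbf 1^\top-I$. For $n=3$, this is the first case of Example 1 in [1]. The congestion game $p(x)=Hx$ and the coordination game $p(x)=-Hx$ are time reversals of each other. Both have skew-symmetric affine payoff matrices [1].

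For $H$, the barycenter is globally neutrally stable, since $(\mathbf 1/n-x)^\top Hx=\|x\|^2-1/n\ge0$. For $-H$, testing the inequality at the vertices would force $q_i\ge1$ for all $i$. The theorem below therefore shows that $H$ is a macroscopic limit of RPS games and $-H$ is not, although the class of RPS games is closed under time reversal. ∎

### 2.2 Main Result

**Theorem 1.** *For a payoff model and a point $q\in\Delta^{n-1}$, the following are equivalent:*

1. *The model is passive at $q$.*
2. *The model is a macroscopic limit of RPS games with proportions $q$.*
3. *The model is a macroscopic limit of fair zero-sum games with proportions $q$.*

**Corollary 2.** *A Lipschitz population game is a macroscopic limit of RPS games if and only if it has a globally neutrally stable state. If it has none, then no sequence of fair refinements with $N\to\infty$ satisfies (6) for all $a$ and $T$, even when $u$ is restricted to $0$.*

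The corollary covers every Lipschitz contractive game, that is, every game with $(x-y)^\top(p(x)-p(y))\le0$, because its Nash equilibria are globally neutrally stable [3]. Examples are congestion games with increasing costs, Hawk–Dove games, and selection with constant fitnesses.

The hidden games can even be chosen independently of the model.

**Corollary 3.** *There is a single sequence of RPS games such that, for every $n$ and $q$, every payoff model passive at $q$ is its macroscopic limit with proportions $q$, for a suitable choice of type maps on all but finitely many terms.*

A model that is not passive needs a prepared hidden state. For an interior equilibrium $w$ with $Pw=q$, we measure the preparation by $D(w\|\rho[q])$. This vanishes exactly when each type starts with its equilibrium composition.

**Theorem 4.** *Take any payoff model, a point $q\in\operatorname{int}\Delta^{n-1}$, a compact $K\subset\operatorname{int}\Delta^{n-1}$, and a nonempty $\mathcal E\subseteq K\times\mathcal U_T$. Consider sequences of refinements, each with a profile $\rho$ and an interior equilibrium $w$ satisfying $Pw=q$, such that $Pz\to x$ uniformly on $\mathcal E\times[0,T]$. Such sequences exist, and the minimum of $\liminf D(w\|\rho[q])$ over them is the available storage*
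$$W^*:=\sup\{-W_q(t)\mid (a,u)\in\mathcal E,\ t\le T\}.$$

**Remark 1.** Without inputs, $W^*$ is the largest increase of $D(q\|x)$ above its initial value, by (4). The finite horizon in (6) cannot be removed in general, because a fair game without inputs preserves volume and is therefore recurrent.

*Sketch of the proof.* Necessity follows by comparing phase volumes (Subsection 3.1). Sufficiency takes four steps.

First, we perturb the model so that it produces heat from the first instant, and we store its memory in extra strategies (Subsection 3.2).

Second, we remove the state dependence (Subsection 3.3). A small fraction of the population is handed along a relay of initially rare strategies. Each stage records the current state and applies the corresponding payoff to everyone. The result is a constant zero-sum game, but its initial composition is not that of an equilibrium.

Third, we add a reservoir that turns this composition into an equilibrium (Subsection 3.4). Its frequency is at most of order $\kappa e^{-W/\kappa}$, where $W$ is the heat and $\kappa$ is small. So it vanishes at once and stays absent while the heat is positive.

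Finally, we split the strategies to obtain a regular tournament (Subsection 3.5).

## 3 Proof of the Main Result

### 3.1 Necessity of Passivity

**Proposition 5.** *Consider fair refinements with $N\to\infty$ and $q_N:=P\mathbf 1/N\to q$. Fix $u\in\mathcal U_T$, and suppose that $\sup_{t\le T}\|Pz-x\|\to0$ in probability for every interior $a$. Then $W_q\ge0$ on $[0,T]$ for this input and every interior $a$.*

*Proof.* Put $v=P^\top u(t)$. The vector field (5) is the restriction to the simplex of
$$f_\alpha(z)=z_\alpha\big((Az)_\alpha+v_\alpha-v^\top z\big).$$
Its divergence in $\mathbb R^N$ is $\mathbf 1^\top Az+\mathbf 1^\top v-(N+1)v^\top z$. Since $\mathbf 1^\top f=-(v^\top z)(\mathbf 1^\top z-1)$, the normal direction contributes $-v^\top z$. As $\mathbf 1^\top A=0$, the time-$t$ map on the simplex has Jacobian
$$\exp\Big(N\int_0^t(q_N-Pz)^\top u\,d\tau\Big).\tag{7}$$

For uniform $z$, the vector $Pz$ has the Dirichlet density $c_N\prod_ix_i^{Nq_{N,i}-1}$. This equals $c_N\exp\big(N(q^\top\log x+o(1))\big)$, locally uniformly in the interior. Given $Pz=a'$, the state $z$ has the law of $\rho[a']$.

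Fix an interior $a$ with response $x$, a time $t$, and a small $\varepsilon>0$. Let $B$ be a ball around $a$ so small that all responses starting in $B$ stay within $\varepsilon/2$ of $x$. Let $G_N$ be the set of initial states with $Pz(0)\in B$ and $\sup_{\tau\le t}\|Pz(\tau)-x(\tau)\|\le\varepsilon$. By the hypothesis and dominated convergence, for large $N$ the probability of $G_N$ is at least
$$\tfrac12\operatorname{vol}(B)\,c_N\exp\big(N(q^\top\log a-O(\varepsilon))\big).$$
The time-$t$ map sends $G_N$ injectively into $\{z:\|Pz-x(t)\|\le\varepsilon\}$, which has probability at most $c_N\exp\big(N(q^\top\log x(t)+O(\varepsilon))\big)$. Use (7), take logarithms, divide by $N$, and let $N\to\infty$ and then $\varepsilon\to0$. This gives
$$q^\top\log a+\int_0^t(q-x)^\top u\,d\tau\le q^\top\log x(t).$$
By (4), $W_q(t)\ge0$. ∎

### 3.2 Reduction to a Switched Game

In Subsections 3.2–3.4 we fix $T>0$ and a compact $K\subset\operatorname{int}\Delta^{n-1}$. Unless stated otherwise, estimates are uniform over $(a,u)\in K\times\mathcal U_T$ and $t\in[0,T]$.

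A *switched game* on $d$ strategies consists of a skew-symmetric matrix $S$, a Lipschitz map $g:\Delta^{d-1}\to\mathbb R^d$ with $y^\top g(y)=0$, a time $t_0\in(0,T)$, a type map, and a *reference state* $w\in\operatorname{int}\Delta^{d-1}$. The reference state need not be an equilibrium. The dynamics are
$$\dot y=\mathcal R\big(y,\ Sy+\chi(t>t_0)g(y)+P^\top u\big),\qquad y(0)=w[a].\tag{8}$$
The response is $Py$, and the heat is $W(t):=\int_0^tw^\top\big(Sy+\chi(\tau>t_0)g(y)\big)d\tau$. The game is *constant* if $g=0$. Two systems are *$\varepsilon$-close* if their responses and their heats differ by at most $\varepsilon$.

Before the switch, $\dot W=w^\top Sy$ and $\ddot W=\varphi(y,u)$, where
$$\varphi(y,v):=w^\top S\,\mathcal R(y,Sy+P^\top v).$$
We call the game *primed* if there is a $\gamma>0$ such that, in every experiment,

- (P1) $w^\top Sy(0)=0$;
- (P2) $\varphi(y(0),v)\ge\gamma$ for all $v\in[-T,T]^n$;
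- (P3) $W(t)\ge\gamma t^2$ for all $t\le T$.

**Proposition 6.** *Let the model be passive at $q$, and suppose that no $a\in K$ satisfies $0<\|a-q\|<\varepsilon$. Then there is a primed switched game with $\|Pw-q\|<\varepsilon$ whose response is within $2\varepsilon$ of that of the model.*

We prove it through two lemmas.

**Lemma 7.** *Under the hypotheses of Proposition 6, there are an interior $q'$ with $\|q'-q\|<\varepsilon$, a number $\gamma>0$, and a payoff model whose response is within $\varepsilon$ of the given one and whose heat satisfies $W_{q'}(t)\ge\gamma t$.*

*Proof.* Take an interior $q'\ne q$ near $q$ and a small $\eta>0$. Let $\tilde x$ be the point of the simplex nearest to $x+q-q'$, and set
$$F'(\zeta,x):=F(\zeta,\tilde x),\qquad p'(\zeta,x):=p(\zeta,\tilde x)+\eta(q'-x).$$
By Gronwall's inequality, the response changes by $O(\eta+\|q-q'\|)$.

Payoffs are bounded, so the new responses stay at a distance from the boundary that does not depend on $q'$ or on $\eta\le1$. For $q'$ near $q$, it follows that $\tilde x(t)=x(t)+q-q'$ is a Lipschitz path in the interior. This path is the response of the original model to the bounded input $\frac{d}{dt}\log\tilde x-p(\zeta,\tilde x)$. Since $q-\tilde x=q'-x$, passivity gives
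$$W_{q'}(t)\ge\eta\int_0^t\|q'-x\|^2d\tau.$$
The right side is at least $\gamma t$ for some $\gamma>0$, because $q'\notin K$ and $x$ has bounded speed. ∎

**Lemma 8.** *Let $q$ be interior, and give a payoff model the heat $W_q$. For every $\varepsilon>0$ there is an $\varepsilon$-close switched game with $Pw=q$. If $W_q(t)\ge\gamma t$ for some $\gamma>0$, the game can be chosen primed.*

*Proof.* The strategies are the pairs $(i,s)$ with $s=(s_0,\dots,s_r)\in\{\pm1\}^{r+1}$. The type is $i$, and $w_{i,s}:=2^{-r-1}q_i$. Put $\bar s_l(y):=\sum_{i,s}s_ly_{i,s}$. For small $\eta>0$ and $1\le l\le r$, let $\hat\zeta_l(y):=\eta^{-1}\operatorname{artanh}\bar s_l(y)$, with $\bar s_l$ truncated to $[-\frac12,\frac12]$. For a fixed $\beta_0>0$, define
$$E:=\operatorname{diag}(q)^{-1}-(1+\beta_0)\mathbf 1\mathbf 1^\top,\qquad S_{(i,s),(i',s')}:=\eta(s_0-s_0')E_{ii'},$$
$$\tilde p_{i,s}(y):=p_i(\hat\zeta,Py)+\eta\sum_{l=1}^rs_lF_l(\hat\zeta,Py),\qquad g:=\tilde p-(y^\top\tilde p)\mathbf 1.$$

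The payoff in (8) is a function of $(i,s_0)$ plus functions of the individual $s_l$, $l\ge1$. These coordinates therefore stay independent under $y(t)$, and
$$\tfrac{d}{dt}\operatorname{artanh}\bar s_l=\eta\,\chi(t>t_0)F_l,\qquad l\ge1.$$
For small $\eta$ the truncation is never active, and
$$\tfrac{d}{dt}\hat\zeta=\chi(t>t_0)F(\hat\zeta,Py),\qquad \tfrac{d}{dt}Py=\mathcal R\big(Py,\chi(t>t_0)p(\hat\zeta,Py)+u\big)+O(\eta).$$
Gronwall's inequality gives $(Py,\hat\zeta)=(x,\zeta)+O(\eta+t_0)$. For $t>t_0$,
$$\dot W=(q-Py)^\top p(\hat\zeta,Py)+O(\eta)=\dot W_q+O(\eta+t_0).$$
Both heat rates are bounded on $[0,t_0]$, so the first claim follows.

Now suppose $W_q(t)\ge\gamma t$. Then $\dot W_q(0)\ge\gamma$, so $q\notin K$. Choose $\beta_0$ so small that
$$a^\top Ea=\sum_i\frac{(a_i-q_i)^2}{q_i}-\beta_0\ge\beta_0\quad\text{on }K.$$
Since $\dot W_q$ is uniformly Lipschitz in $t$, it is at least $\gamma/2$ on some fixed interval $[0,t_2]$. For all small $\eta$ and $t_0$, the heat $W$ is thus increasing on $[t_0,t_2]$ and at least $\gamma t_2/2$ on $[t_2,T]$. Fix such an $\eta$.

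From $Eq=-\beta_0\mathbf 1$ we get $w^\top Sy=\eta\beta_0\bar s_0(y)$. At time $0$, the sign $s_0$ is unbiased and independent of $i$. This gives (P1), and
$$\varphi(y(0),v)=\eta^2\beta_0\,a^\top Ea\ge\eta^2\beta_0^2,$$
which is (P2). Finally, take $t_0$ so small that $\ddot W\ge\eta^2\beta_0^2/2$ on $[0,t_0]$. Together with the bounds on $[t_0,T]$, this gives (P3) with a new constant. ∎

Proposition 6 follows by applying Lemma 8 to the model and the point $q'$ of Lemma 7. ∎

### 3.3 The Relay Technique

**Proposition 9.** *Every switched game is $\varepsilon$-close, for any $\varepsilon>0$, to a constant game whose reference state has the same aggregate $Pw$. If the former is primed, the latter can be chosen primed.*

Fix a small $m\in(0,1)$ and put $\beta:=-\log(1-m)$. The construction depends on an integer $k\to\infty$. Implied constants may depend on $m$ and on the switched game, but not on $k$ or on the level $j$ below.

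Let $\mathcal C$ be the set of points of $\Delta^{d-1}$ with coordinates in $k^{-1}\mathbb Z$, and let $J:=\lceil kT\rceil+3$. The new strategies are the triples $(i,j,c)$, where $i$ is a strategy of the switched game, $j\in\{0,\dots,J\}$ is a *level*, and $c\in\mathcal C$ is a *label*. The type of $(i,j,c)$ is that of $i$. Set $A:=B-B^\top$, where
$$\begin{aligned}B_{(i,j,c),(i',j',c')}:={}&\tfrac12S'_{ii'}+\tfrac1m\,g_i(c')\,\chi(j'\ge1)-k^2\|c-e_{i'}\|^2\chi(j=j'+1\ge2)\\&+k\,\chi(j=1,\,j'=0)+k^8\chi(j>j'\ge1).\end{aligned}\tag{9}$$
The second term applies the payoff stored in a label. The third is Brier's quadratic scoring rule [13], and selects labels that describe the preceding level accurately. The fourth starts the relay, and the fifth passes it on.

Define thresholds $\sigma_1:=0$, $\sigma_j:=(\beta+j-2)/k$ for $2\le j\le J$, and $\sigma_{J+1}:=\infty$. Let $\nu$ be the distribution of level and label under which the label is uniform and independent of the level $l$, and
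$$\frac{\nu(l\ge1)}{\nu(l=0)}=e^{-kt_0},\qquad\frac{\nu(l\ge j)}{\nu(1\le l<j)}=e^{-k^8\sigma_j}\quad(2\le j\le J).\tag{10}$$
All levels have positive mass, because the $\sigma_j$ increase strictly. The reference state is $w\otimes\nu$, so $z(0)=w[a]\otimes\nu$.

The $\nu\otimes\nu$-average of $A$ is $S'$ plus a skew-symmetric matrix of size $O(k^8e^{-kt_0})$ that does not depend on $S'$. We choose the skew-symmetric matrix $S'=S+o(1)$ that makes this average exactly $S$.

Let $\theta_j$ be the mass of level $j$, with $\theta_{J+1}:=0$. Let $\xi^j$ and $\psi^j$ be the distributions of $i$ and of $c$ within level $j$. Put
$$\mu:=1-\theta_0,\qquad\sigma(t):=\int_0^t\mu\,d\tau,\qquad\bar y:=\sum_j\theta_j\xi^j,\qquad G:=\frac1m\sum_{j\ge1}\theta_j\sum_c\psi^j_c\,g(c).$$
By (9), the payoff at level $0$ is $(Az)_{i,0,c}=(S'\bar y+G)_i-k\theta_1$. For $j\ge1$, up to terms that depend only on $j$,
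$$\begin{aligned}(Az)_{i,j,c}={}&(S'\bar y+G)_i+k^2\theta_{j+1}\sum_{c'}\psi^{j+1}_{c'}\|c'-e_i\|^2\\&-\tfrac1m\,g(c)^\top\bar y-k^2\chi(j\ge2)\,\theta_{j-1}\|c-\xi^{j-1}\|^2.\end{aligned}\tag{11}$$
Here we used $\sum_i\xi_i\|c-e_i\|^2=\|c-\xi\|^2+1-\|\xi\|^2$. No term involves both $i$ and $c$, so $z_{i,j,c}=\theta_j\xi^j_i\psi^j_c$ for all time.

Call a level $j\ge1$ *active* at time $t$ if $\sigma(t)\in[\sigma_j-k^{-5},\,\sigma_{j+1}+k^{-5}]$. Since $\sigma\le T$, level $J$ is never active.

**Lemma 10.** *For large $k$, the inactive levels $j\ge1$ have total mass at most $2e^{-k}\mu$, and*
$$\int_0^t\theta_j\,d\tau=\operatorname{length}\big([0,\sigma(t)]\cap[\sigma_j,\sigma_{j+1}]\big)+O(k^{-5}),\qquad j\ge1.\tag{12}$$
*Moreover, $\xi^j=\xi^0+O(k^{-3})$ for active $j$, $\bar y=\xi^0+O(k^{-3})$, and*
$$\dot\xi^0=\mathcal R(\xi^0,S\xi^0+G+P^\top u)+o(1).\tag{13}$$

*Proof.* Interactions within a set of strategies do not change its total mass. Hence, for $2\le j\le J$,
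$$\frac{d}{dt}\log\frac{\sum_{l\ge j}\theta_l}{\sum_{1\le l<j}\theta_l}=k^8\sum_{1\le l<j}\theta_l+k^8\sum_{l\ge j}\theta_l+O(k^2)=k^8\mu+O(k^2).$$
By (10), the logarithm equals $k^8(\sigma-\sigma_j)+O(k^2)$. It is below $-k$ when $\sigma\le\sigma_j-k^{-5}$, and above $k$ when $\sigma\ge\sigma_j+k^{-5}$. This proves the first claim, and (12) follows from $d\sigma=\mu\,dt$.

By (11), $\xi^j_i$ is proportional to $\xi^0_i\exp\big(O(k^2\int_0^t\theta_{j+1}\,d\tau)\big)$. If $j$ is active, the integral is $O(k^{-5})$ by (12). This gives the estimates for $\xi^j$ and $\bar y$, and then (13). ∎

**Lemma 11.** *The function $\sigma$ reaches $\sigma_2-k^{-5}$ at a time $t_*=t_0+O(1/k)$. On $[t_*,T]$, the mass $\mu$ is bounded below by a positive constant, and*
$$\log(1-\mu(t))=-\beta+\int_{t_*}^tG^\top\xi^0\,d\tau+o(1).\tag{14}$$

*Proof.* The terms of (9) with coefficients $k^2$ and $k^8$ act only among the levels $j\ge1$, so they do not change $\mu$. Together with Lemma 10, this gives
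$$\frac{d}{dt}\log\frac{\mu}{1-\mu}=\frac{k\theta_1}{\mu}+O(1),\qquad\frac{d}{dt}\log(1-\mu)=G^\top\xi^0-k\theta_1+o(1).\tag{15}$$
Before $t_*$ only level $1$ is active, so $\log\frac{\mu}{1-\mu}=k(t-t_0)+O(1)$. On this interval, $\sigma=O(e^{k(t-t_0)}/k)$, and $\mu\ge\frac12$ once $t\ge t_0+O(1/k)$. Since $\sigma_2=\beta/k$, we get $t_*=t_0+O(1/k)$.

We have $\int_0^{t_*}\|G\|\,d\tau=O(\sigma(t_*))=O(1/k)$. By (12), $k\int_0^t\theta_1\,d\tau=\beta+o(1)$ for $t\ge t_*$. Integrating the second equation of (15) gives (14). In particular, $\mu(t_*)\to m$, and the first equation of (15) then gives the lower bound. ∎

**Lemma 12.** *We have $G=\frac{\mu}{m}\,g(\xi^0)+O(\theta_1+\theta_2)+o(1)$.*

*Proof.* Let $j\ge3$ be active at time $t$. Put
$$L:=\int_0^t\theta_{j-1}\,d\tau,\qquad\bar\xi:=\frac1L\int_0^t\theta_{j-1}\xi^{j-1}\,d\tau.$$
By (12), $L=1/k+O(k^{-5})$. Integrating (11) and completing the square gives
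$$\psi^j_c\ \propto\ \exp\big(-k^2L\|c-\bar\xi\|^2+O(1)\big).$$
Some label lies within $O(1/k)$ of $\bar\xi$, and there are at most $(k+1)^d$ labels. So the labels farther than $k^{-1/4}$ from $\bar\xi$ have total $\psi^j$-mass $O(k^de^{-\sqrt k/2})$.

If level $j-1$ is active at a time $\tau\le t$, then $\tau\ge t_*$ and $\sigma(t)-\sigma(\tau)=O(1/k)$. Lemma 11 gives $t-\tau=O(1/k)$. The other times contribute only $O(e^{-k})$ to $L$. By Lemma 10 and the bounded speed of $\xi^0$, we get $\bar\xi=\xi^0(t)+O(1/k)$.

Hence $\sum_c\psi^j_c\,g(c)=g(\xi^0(t))+o(1)$. Summing over the active levels $j\ge3$ proves the lemma. ∎

*Proof of Proposition 9.* By (12), $\int_0^T(\theta_1+\theta_2)\,d\tau=O(1/k)$. Since $g(\xi^0)^\top\xi^0=0$, Lemma 12 and (14) show that $\mu\to m$ uniformly on $[t_*,T]$. Therefore
$$\int_0^T\big\|G-\chi(\tau>t_0)g(\xi^0)\big\|\,d\tau\to0.$$
By (13) and Gronwall's inequality, $\xi^0$ and $\bar y$ converge uniformly to the solution $y$ of (8). So the responses converge.

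Let $W_k$ be the heat of the constant game. Its reference state has mass $O(e^{-kt_0})$ outside level $0$, so
$$\dot W_k=w^\top(S'\bar y+G)-k\theta_1+O(k^8e^{-kt_0}).$$
By (12), $|W_k-W|\le\beta+o(1)$. Choosing $m$ small and then $k$ large makes the games $\varepsilon$-close.

Suppose the switched game is primed. Property (P1) carries over exactly, because the $\nu\otimes\nu$-average of $A$ is $S$. Before choosing $m$, fix $t_1\in(0,t_0/2]$ with $\varphi(y(t),v)\ge\gamma/2$ on $[0,t_1]$, and shrink $\varepsilon$ below $\gamma t_1^2/2$.

Let $\varphi_k$ be the function $\varphi$ of the constant game. On $[0,t_1]$ we have $\mu=O(e^{-kt_0/2})$. Conditioning the state and the reference state on level $0$ therefore changes $\varphi_k$ by $O(k^{16}e^{-kt_0/2})$. Within level $0$ the entries of $A$ are $S'_{ii'}$, so
$$\varphi_k(z(t),v)=\varphi(y(t),v)+o(1)\ge\gamma/4\quad\text{on }[0,t_1].$$
This gives (P2), and $W_k\ge\gamma t^2/8$ on $[0,t_1]$. On $[t_1,T]$ we have $W_k\ge W-\varepsilon\ge\gamma t^2/2$, so (P3) holds. ∎

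### 3.4 The Reservoir

Take a constant game with matrix $A$, reference state $w$, trajectory $z$ and heat $W$. Put $q:=Pw$ and $b:=Aw$. Add one new strategy of each type, and for $\kappa\in(0,1)$ and $\delta\ge0$ define
$$\hat A:=\begin{bmatrix}A&-b\mathbf 1^\top/\kappa\\ \mathbf 1b^\top/\kappa&0\end{bmatrix},\qquad\hat w:=\frac{(w,\ \kappa q)}{1+\kappa},\qquad\hat\rho:=(w,\ \kappa e^{-\delta/\kappa}q).$$
Since $b^\top w=0$, we have $\hat A\hat w=0$. The aggregate of $\hat w$ is $q$, and
$$D(\hat w\|\hat\rho[q])=\frac{\delta}{1+\kappa}+\log\frac{1+\kappa e^{-\delta/\kappa}}{1+\kappa}\ \to\ \delta\quad\text{as }\kappa\to0.\tag{16}$$

**Proposition 13.** *Let $\mathcal E\subseteq K\times\mathcal U_T$. Suppose that either (a) $\inf_{\mathcal E\times[0,T]}W>-\delta$, or (b) $\delta=0$ and the game is primed. Then, as $\kappa\to0$, the response of $\hat A$ with profile $\hat\rho$ converges to $Pz$ uniformly on $\mathcal E\times[0,T]$.*

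*Proof.* Let $\kappa\lambda$ be the total mass of the new strategies, and let $\tilde z$ be the normalized state of the old ones. Put $\tilde W(t):=\int_0^tw^\top A\tilde z\,d\tau$. Then $\tilde z(0)=w[a]$ and
$$\dot{\tilde z}=\mathcal R\big(\tilde z,\ (1-\kappa\lambda)A\tilde z-\lambda b+P^\top u\big).$$
Since $b^\top=-w^\top A$, the derivative of $\log\frac{\kappa\lambda}{1-\kappa\lambda}$ differs from $-\dot{\tilde W}/\kappa$ by at most $2T$. With $\Lambda:=e^{2T^2}$, we obtain
$$\lambda(t)\le\Lambda\,e^{-(\delta+\tilde W(t))/\kappa}.\tag{17}$$
Gronwall's inequality gives a constant $C$, independent of $\kappa$, with
$$\|\tilde z(t)-z(t)\|+|\tilde W(t)-W(t)|\le C\int_0^t\lambda\,d\tau.\tag{18}$$
It suffices to show that $\lambda$ stays bounded and $\int_0^T\lambda\,d\tau\to0$.

*Case (a).* Choose $\gamma>0$ with $\delta+W\ge2\gamma$. As long as $\delta+\tilde W\ge\gamma$, (17) gives $\lambda\le\Lambda e^{-\gamma/\kappa}$. For small $\kappa$, (18) then gives $\delta+\tilde W\ge3\gamma/2$. By continuity, these bounds hold up to time $T$.

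*Case (b).* We have $\lambda(0)\le1$. As long as $\lambda\le2\Lambda$, the speed of $\tilde z$ is bounded independently of $\kappa$, and
$$\ddot{\tilde W}=\varphi(\tilde z,u)+\lambda\,b^\top\mathcal R(\tilde z,b)+O(\kappa).$$
The quantity $b^\top\mathcal R(\tilde z,b)$ is the variance of $b$ under $\tilde z$, so it is nonnegative. By (P2), there is a $t_1>0$, independent of small $\kappa$, such that $\ddot{\tilde W}\ge\gamma/2$ as long as $t\le t_1$ and $\lambda\le2\Lambda$. On that interval (P1) gives
$$\tilde W(t)\ge\gamma t^2/4,\tag{19}$$
and (17) improves the bound on $\lambda$ to $\Lambda$. Hence (19) holds on all of $[0,t_1]$.

For $t\ge t_1$, as long as (19) persists, (17) gives $\int_0^t\lambda\,d\tau=O(\sqrt\kappa)$. Then (18) and (P3) give $\tilde W(t)\ge\gamma t^2-O(\sqrt\kappa)\ge\gamma t^2/2$. So (19) holds on $[0,T]$, and both required bounds follow. ∎

### 3.5 From Zero-sum Games to RPS Games

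**Proposition 14.** *Let $A$ be skew-symmetric with an interior equilibrium $w$, and let $T,\varepsilon>0$. There is an RPS game with at least $1/\varepsilon$ strategies, each descending from a strategy of $A$, such that the following holds for every type map of $A$, with descendants inheriting types. The type proportions are within $\varepsilon$ of $Pw$. With probability at least $1-\varepsilon$ over a uniform profile, the response is within $\varepsilon$ of the response of $A$ with profile $w$, in all experiments with $u\in\mathcal U_T$.*

*Proof.* Responses depend continuously on the matrix and the profile, uniformly over experiments, and there are finitely many type maps. We make three modifications.

*(i) A fair game.* Approximate $w$ by a positive rational probability vector $w'$ with odd common denominator $N'$. Let $\Pi:=I-w'\mathbf 1^\top$. The skew-symmetric matrix $\Pi^\top A\Pi$ annihilates $w'$ and tends to $A$ as $w'\to w$. Replace each strategy $\alpha$ by $N'w'_\alpha$ identical copies. The resulting matrix $A'$ is fair, and its response with profile $\mathbf 1$ is that of $\Pi^\top A\Pi$ with profile $w'$.

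*(ii) A tournament.* Let $Q_0$ be a regular tournament of order $N'$. The fair skew-symmetric matrices form a rational subspace, so the integer ones form a full lattice in it. For large $L$, we can thus choose $Z$ in this lattice with $M:=2Z+Q_0=LA'+O(1)$. The off-diagonal entries of $M$ are odd.

Take an odd $n_1\ge\max|M_{\alpha\alpha'}|$, and replace each strategy by a block of $n_1$ strategies. For $\alpha<\alpha'$, fill block $(\alpha,\alpha')$ with a $\pm1$ circulant matrix whose row and column sums are $M_{\alpha\alpha'}$. Extend by skew-symmetry, and fill the diagonal blocks with regular tournaments. The result $Q$ is a regular tournament. States that are constant on blocks remain so, and on them $(n_1/L)Q$ induces the dynamics of $M/L$. This matrix tends to $A'$.

*(iii) A random profile.* Replace each strategy of $Q$ by a block of $n_2$ strategies, with $n_2$ odd. Let them play a regular tournament among themselves and inherit all other outcomes, at the same stake. This is again an RPS game. Interactions within a block do not change its mass, so from *any* initial state the block masses follow the dynamics of $(n_1/L)Q$ exactly.

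A uniform profile is a normalized vector of independent exponential variables. By the law of large numbers, its vector of block masses tends in probability to the barycenter as $n_2\to\infty$. Taking $n_2$ large completes the proof. ∎

### 3.6 Proof of Theorem 1

Item 2 implies item 3 because RPS games are fair. Item 3 implies item 1 by Proposition 5.

Assume item 1. For a large integer $\ell$, put $T=\ell$, $\varepsilon=1/\ell$ and
$$K_\ell:=\{a\in\Delta^{n-1}\mid\min_ia_i\ge\varepsilon,\ \text{and either }a=q\text{ or }\|a-q\|\ge\varepsilon\}.$$
Propositions 6 and 9 give a primed constant game whose response is within $3\varepsilon$ of that of the model on $K_\ell\times\mathcal U_T$.

Apply Proposition 13(b). Since $\delta=0$, the profile $\hat\rho$ is proportional to the equilibrium $\hat w$. We obtain a zero-sum game whose response, with its equilibrium as profile, is within $4\varepsilon$ of that of the model.

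Proposition 14 turns this into an RPS game with $N\ge\ell$ and type proportions within $2\varepsilon$ of $q$. With probability at least $1-\varepsilon$, its error on $K_\ell\times\mathcal U_T$ is at most $5\varepsilon$. Every interior $a$ belongs to $K_\ell$ for all large $\ell$, so (6) holds. This proves item 2. ∎

*Proof of Corollary 2.* The first claim is the case $r=0$ of Theorem 1. For the second, suppose that such a sequence exists, and pass to a subsequence along which $P\mathbf 1/N$ converges to some $q$. Proposition 5 with $u=0$ gives $(q-a)^\top p(a)=\dot W_q(0)\ge0$ for all interior $a$. By continuity, $q$ is globally neutrally stable, a contradiction. ∎

## 4 Conclusion and Outlook

A state-dependent zero-sum representation always exists for polynomial dynamics [1]. In contrast, the hypothesis of a constant fair zero-sum game with a random hidden composition can be refuted by aggregate data. Among bounded Lipschitz payoff models, its macroscopic content is exactly passivity, which for population games is global neutral stability. Conversely, no finite-precision experiment with bounded inputs, a finite horizon and an interior initial state can distinguish a passive model from all RPS games.

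Our tournaments are specially constructed and extremely large; only the initial state is random. Two questions remain open: how many strategies a given accuracy requires, and which passive models are produced by random regular tournaments.

## Appendix A Proof of Theorem 4

*Lower bound.* Since $w^\top A=0$, equation (5) gives $\frac{d}{dt}D(w\|z)=-(q-Pz)^\top u$. By the definition of $\rho[a]$,
$$D(w\|\rho[a])=D(q\|a)+D(w\|\rho[q]).$$
The log-sum inequality gives $D(q\|Pz)\le D(w\|z)$. Hence
$$D(w\|\rho[q])\ge D(q\|Pz(t))-D(q\|a)+\int_0^t(q-Pz)^\top u\,d\tau.$$
For each experiment in $\mathcal E$ and each $t$, the right side tends to $-W_q(t)$ by (4). So $\liminf D(w\|\rho[q])\ge W^*$.

*Attainment.* Lemma 8 and Proposition 9 give a constant game with $Pw=q$ that is $2\varepsilon$-close to the model. Its heat is at least $-W^*-2\varepsilon$ on $\mathcal E$. Apply Proposition 13(a) with $\delta=W^*+3\varepsilon$. By (16), for small $\kappa$ the response error is at most $3\varepsilon$ and $D(\hat w\|\hat\rho[q])\le W^*+4\varepsilon$. Let $\varepsilon\to0$. ∎

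## Appendix B Proof of Corollary 3

Enumerate the fair skew-symmetric matrices with rational entries as $A^1,A^2,\dots$. For each $L$, form the game whose strategies are the tuples $(\alpha_1,\dots,\alpha_L)$ and whose payoffs are $\sum_{l\le L}A^l_{\alpha_l\alpha'_l}$. This game is fair.

Suppose the type depends only on $\alpha_l$ and the profile is $\mathbf 1$. Then the state remains a product distribution, and its $l$th marginal solves (5) for $A^l$. Let $Q^L$ be the RPS game that Proposition 14 gives for this product game, with the uniform equilibrium, $T=L$ and $\varepsilon=1/L$.

Now take a model that is passive at $q$. Run the construction of Subsection 3.6, stop after step (i) of Proposition 14, and approximate the fair matrix by a rational one. This gives matrices $A^{l_1},A^{l_2},\dots$ and type maps whose proportions tend to $q$. Their responses with profile $\mathbf 1$ converge to that of the model, for each interior $a$ and uniformly over each $\mathcal U_T$.

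Choose $j(L)\to\infty$ so slowly that $l_{j(L)}\le L$ for large $L$, and give $Q^L$ the type map inherited from $A^{l_{j(L)}}$. Proposition 14 then yields (6) and the convergence of the proportions. ∎
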